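# Last-Iterate Rate of the Partial Proximal Method of Multipliers for Problems with $m$ Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial proximal method of multipliers minimizes the sum of a convex function $f(x)$ and a strongly convex function $g(y)$ subject to $m$ linear equations, with no proximal term on $y$. We ask how fast $y$ converges. Suppose that a Kuhn-Tucker point exists, the steps are exact and the proximal parameter is constant. Then the squared error in $y$ after $k$ steps is $O(k^{-1/2-1/(8m+8)})$, whatever the number of variables. Conversely, for each $m\ge2$ there is a single finite-dimensional problem on which it is not $O(k^{-\alpha})$ for any $\alpha>1/2+3/(2m)$. Thus the best exponent is $1/2+\Theta(1/m)$, and the rate $O(1/k)$ of the averaged iterates can fail for the last iterate with only four constraints. That rate does hold for problems with multiple set constraints and for traffic assignment.

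## 1. Introduction

Proximal methods that regularize only some of the variables go back to Ha [10] and to Bertsekas and Tseng [1]. They are now studied as degenerate or semidefinite proximal point algorithms [2, 13]. Ibaraki and Fukushima [12] used the idea to remove from the proximal method of multipliers [15] the proximal term on a strongly convex block. They proved global convergence, but gave no rate.

Let $f$ and $g$ be closed proper convex functions on $R^{n_1}$ and $R^{n_2}$, with $g$ strongly convex with modulus $\beta>0$, and let $b\in R^m$. The problem is

$$\text{minimize } f(x)+g(y)\quad\text{subject to } A_1x+A_2y=b. \tag{1.1}$$

We assume throughout that there is a Kuhn-Tucker point $(x^*,y^*,p^*)$:

$$A_1^Tp^*\in\partial f(x^*),\qquad A_2^Tp^*\in\partial g(y^*),\qquad A_1x^*+A_2y^*=b.$$

The vector $y^*$ is unique, and in both applications of [12] it is the main object of the computation. Let $y_k$ be its approximation after $k$ exact steps with a constant parameter. Standard arguments give a squared error $O(1/k)$ for the average of $y_1,\dots,y_k$, but only $o(k^{-1/2})$ for $y_k$ itself.

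We show that neither exponent describes the last iterate in general. Let $\alpha_m$ be the supremum of all $\alpha$ such that $|y_k-y^*|^2=O(k^{-\alpha})$ for every problem (1.1) with $m$ equations, every starting point and every constant parameter. The implied constant may depend on all these data. Our main result is

$$\frac12+\frac1{8(m+1)}\ \le\ \alpha_m\ \le\ \frac12+\frac3{2m}\qquad(m\ge2). \tag{1.2}$$

Hence every finite-dimensional problem improves on $k^{-1/2}$ by a power of $k$, but no one power serves for all of them. The left inequality needs neither smoothness nor an error bound, and it holds with $m$ replaced by the rank of $A_1$. The right inequality comes from one fixed problem for each $m$, with $f$ Lipschitz continuous and $y$ scalar.

Section 2 recalls the algorithm and the known estimates. Section 3 gives the basic inequalities and a bound that is independent of $m$. The two halves of (1.2) are proved in Sections 4 and 5. Section 6 shows that the two applications in [12] have the rate $O(1/k)$.

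## 2. Preliminaries

The two variants in [12] approximate the same saddle point at each iteration. With exact computation, both reduce to the following method.

**Algorithm PPMOM**

**Step 0:** Choose positive numbers $\gamma_1,\gamma_2,\dots$ and a point $(x_0,p_0)$. Set $k:=1$.

**Step 1:** Find $(x_k,y_k,p_k)$ such that

$$A_1^Tp_k+\frac{x_{k-1}-x_k}{\gamma_k}\in\partial f(x_k), \tag{2.1}$$

$$A_2^Tp_k\in\partial g(y_k),\qquad p_k=p_{k-1}-\gamma_k(A_1x_k+A_2y_k-b). \tag{2.2}$$

Set $k:=k+1$ and repeat Step 1.

The system (2.1)-(2.2) has exactly one solution [12, Proposition 3]. We write

$$D=|(x_0,p_0)-(x^*,p^*)|,\qquad \sigma_k=(\gamma_1^2+\dots+\gamma_k^2)^{1/2}.$$

When $x$ is absent, PPMOM is the method of multipliers. Güler's estimate [9] for the dual values then gives $|y_k-y^*|^2=O(1/k)$ for a constant parameter.

In general, PPMOM is a proximal point algorithm in $(x,p)$, so its residual is at most $D/\sigma_k$ by Brézis and Lions [3]. The usual last-iterate estimate bounds $\beta|y_k-y^*|^2$ by $D$ times this residual. For a constant parameter, the worst-case order $k^{-1/2}$ of the residual is already attained by rotations of the plane [8] (see also [7]). A better uniform bound for $y_k$ therefore needs a different argument, even for $m=1$.

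## 3. Basic results

We first normalize the problem. After translating the variables and subtracting affine functions from $f$ and $g$, we may assume that the Kuhn-Tucker point is the origin, $b=0$, $f\ge f(0)=0$ and $g\ge g(0)=0$. Rescaling $y$ makes $\beta=1$. We use this normalization in all proofs.

Two further reductions are available. If $\gamma_k\equiv\gamma$, multiplying $f,g,A_1,A_2$ by $\gamma$ gives the same iterates with parameter $1$ and modulus $\beta\gamma$. Replacing $f$ and $g$ by $t^2f(\cdot/t)$ and $t^2g(\cdot/t)$ multiplies all trajectories by $t$. So for a constant parameter we may assume $\beta=\gamma=D=1$, the case $D=0$ being trivial.

Let $g^*$ be the conjugate of $g$. Put $w=(x,p)$ and

$$h(p)=g^*(A_2^Tp),\quad \Phi(w)=f(x)+h(p),\quad Jw=(-A_1^Tp,\,A_1x),\quad r_k=\frac{w_{k-1}-w_k}{\gamma_k}.$$

Then $h\ge h(0)=0$ and $\nabla h(p_k)=A_2y_k$. The matrix $J$ is skew-symmetric and has rank $2\operatorname{rank}A_1$. By (2.1)-(2.2),

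$$r_k-Jw_k\in\partial\Phi(w_k). \tag{3.1}$$

Convexity of $f$ and $\Phi$ and strong convexity of $g$ give, for $k,l\ge1$,

$$\langle r_k-r_l,w_k-w_l\rangle\ge|y_k-y_l|^2,\qquad \langle r_k,w_k\rangle\ge\max\{|y_k|^2,\Phi(w_k)\}. \tag{3.2}$$

The following consequences are standard.

**Proposition 1** *For the normalized problem and $k\ge1$, the following hold.*

*(i)* $|w_{k-1}|^2-|w_k|^2=2\gamma_k\langle r_k,w_k\rangle+\gamma_k^2|r_k|^2$.

*(ii)* $|r_k|^2-|r_{k+1}|^2\ge|r_k-r_{k+1}|^2+(2/\gamma_{k+1})|y_k-y_{k+1}|^2$.

*(iii) If $\gamma_k\equiv1$, then $2\sum_{k>t}|y_{k+\tau}-y_k|^2\le|w_{t+\tau}-w_t|^2$ for all integers $t,\tau\ge0$.*

**Proof.** For (i), expand $|w_k+\gamma_kr_k|^2$. For (ii), expand $|r_{k+1}+(r_k-r_{k+1})|^2$ and use (3.2) with $l=k+1$. For (iii), expand $|(w_{k+\tau}-w_k)+(r_{k+\tau}-r_k)|^2$, use (3.2) and sum over $k>t$. □

In particular, $|w_k|$ and $|r_k|$ are nonincreasing. When $\beta=\gamma=D=1$, we obtain $|w_k|\le1$, $|r_k|^2\le1/k$ and

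$$\sum_{k\ge1}\Phi(w_k)\le\frac12,\qquad \sum_{k\ge1}|y_k|^2\le\frac12,\qquad \sum_{k\ge N}|y_{k+1}-y_k|^2\le\frac1{2N}. \tag{3.3}$$

The next theorem determines the worst case within a factor $\sqrt\pi$ when the dimensions may grow with the number of steps.

**Theorem 1** *For arbitrary positive parameters and every $N\ge1$,*

$$|y_N-y^*|^2\le\frac{D^2}{4\beta\sigma_N}. \tag{3.4}$$

*Among problems of all dimensions in which $f$ and $g$ are quadratic, the largest value of $|y_N-y^*|^2$ for given $\beta$, $D$ and $\gamma_1,\dots,\gamma_N$ is exactly*

$$\frac{D^2}{4\pi\beta}\int_{-\infty}^{\infty}\prod_{k=1}^N\frac{1}{1+\gamma_k^2\omega^2}\,d\omega, \tag{3.5}$$

*which is at least $D^2/(4\sqrt\pi\,\beta\sigma_N)$.*

**Proof.** Let $V_k=|w_k|^2+\sigma_k^2|r_k|^2+2\sigma_k|y_k|^2$. Proposition 1 (i) and (3.2) give $V_1\le D^2$. For $k\ge2$, write $s=\sigma_{k-1}$ and $\gamma=\gamma_k$. Proposition 1 and the Cauchy-Schwarz inequality give

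$$\frac{V_{k-1}-V_k}2\ge\frac{s^2}{\gamma}|y_k-y_{k-1}|^2+s|y_{k-1}|^2-(\sigma_k-\gamma)|y_k|^2\ge\Big(\frac{s^2}{s+\gamma}-\frac{s^2}{\sigma_k+\gamma}\Big)|y_k|^2\ge0.$$

By (3.2), $V_N\ge2\sigma_N\langle r_N,w_N\rangle+2\sigma_N|y_N|^2\ge4\sigma_N|y_N|^2$. This proves (3.4).

In the quadratic case, $r_k=Tw_k$ and $y_k=Cw_k$ for matrices $T$ and $C$ with $\langle Tw,w\rangle\ge|Cw|^2$ for all $w$. Hence $\int_0^\infty|Ce^{-tT}w_0|^2dt\le D^2/2$. Let $\rho$ be the convolution of the densities $\gamma_k^{-1}e^{-t/\gamma_k}$ on $[0,\infty)$, $k=1,\dots,N$. The Laplace formula for the resolvent gives

$$y_N=\int_0^\infty\rho(t)\,Ce^{-tT}w_0\,dt,\qquad\text{so}\qquad |y_N|^2\le\frac{D^2}2\int_0^\infty\rho^2. \tag{3.6}$$

By Plancherel's formula, this bound equals (3.5). The lower estimate for (3.5) follows from $1+t\le e^t$.

To attain the bound, let $E$ be the space of real solutions of $\prod_{k=1}^N(1+\gamma_k\,d/dt)\varphi=0$, with squared norm $2\int_0^\infty\varphi^2$. It contains $\rho$. Let $T=-d/dt$ on $E$, and define $c\in E$ by $\langle c,\varphi\rangle=\varphi(0)$. Since $\langle T\varphi,\varphi\rangle=\varphi(0)^2$, the map $J=T-cc^T$ is skew-symmetric.

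The spaces $P=\operatorname{span}\{J^{2i}c\}_{i\ge0}$ and $X=\operatorname{span}\{J^{2i+1}c\}_{i\ge0}$ are orthogonal, and $J$ maps each into the other. The orthogonal complement of $X\oplus P$ is invariant under $T$ and orthogonal to $c$. Its elements vanish at $0$ with all their derivatives, so $E=X\oplus P$. Thus $T$ arises from (1.1) with $x\in X$, $p\in P$, $f=0$, $g(y)=y^2/2$, $A_1=J|_X$ and $A_2=c$. (If $X=\{0\}$, add an unused variable $x$.) For $w_0=\rho$ we have $Ce^{-tT}w_0=\rho(t)$, and equality holds in (3.6). □

## 4. Convergence rate

Let $q=\operatorname{rank}A_1\le m$. We first show that the iterates must return close to an earlier position many times, within a period controlled by $q$. A packing argument for the points $w_k$ themselves would involve $n_1$. We apply it instead to the partial sums of $Jw_k$.

**Proposition 2** *Let $\beta=\gamma=D=1$. Let $n\ge2$, $H\ge1$ and $N\ge2Hn^{2q+2}$ be integers. Then there are indices $1\le t_1<\dots<t_n\le N$, at least $H$ apart, such that*

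$$|w_{t_i}-w_{t_1}|^2\le108/n,\qquad i=1,\dots,n.$$

**Proof.** Put $M=n^{2q+1}$ and $L=2HM$, so that $nL\le N$. By (3.3), some interval $I=\{s+1,\dots,s+L\}\subset\{1,\dots,N\}$ satisfies $\sum_{l\in I}\Phi(w_l)\le1/(2n)$. Define

$$a_j=\sum_{k=s+1}^jJw_k,\qquad s\le j\le s+L.$$

From (3.1), $\Phi\ge0$ and $\langle Jw_k,w_k\rangle=0$, we have

$$\tfrac12|w_k-w_l|^2-\tfrac12|w_{k-1}-w_l|^2\le\langle r_k,w_l-w_k\rangle\le\Phi(w_l)+\langle Jw_k,w_l\rangle.$$

Summation gives, for $s\le i\le j\le s+L$ and $l\in I$,

$$-2\le\tfrac12|w_j-w_l|^2-\tfrac12|w_i-w_l|^2\le L\Phi(w_l)+\langle a_j-a_i,w_l\rangle. \tag{4.1}$$

In particular, the numbers $\lambda_l=2+L\Phi(w_l)+\langle a_{s+L},w_l\rangle$ are nonnegative.

Since $J$ is skew-symmetric, $\sum_{l\in I}\langle a_{s+L},w_l\rangle=0$. Hence the mean of $\lambda_l+nL\Phi(w_l)$ over $I$ is at most $3$, and at least $HM$ indices $l\in I$ satisfy

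$$\lambda_l\le6,\qquad L\Phi(w_l)\le6/n.$$

Taking every $H$th of them, we obtain a set $G$ of $M$ such indices that are at least $H$ apart. For $j,l\in G$, apply (4.1) to the pairs $(s,j)$ and $(j,s+L)$. This yields

$$-5\le\langle a_j,w_l\rangle\le\lambda_l\le6.$$

Consider the $M$ vectors $b_j=(\langle a_j,w_l\rangle)_{l\in G}$, $j\in G$. Each has maximum norm at most $6$. They lie in a subspace of dimension at most $2q$, because each $a_j$ is in the range of $J$. By the usual volume argument, a ball of radius $6$ in this normed subspace is covered by at most $(1+12/\varepsilon)^{2q}$ balls of radius $\varepsilon$. For $\varepsilon=12/(n-1)$, this number is $n^{2q}$. So one of these balls contains $b_j$ for $n$ indices $t_1<\dots<t_n$ in $G$.

Finally, use (4.1) with $i=l=t_1$ and with $j$ any of these indices:

$$\tfrac12|w_j-w_{t_1}|^2\le\frac6n+\frac{24}{n-1}\le\frac{54}n.\qquad\square$$

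By Proposition 1 (iii), each return forces the later errors in $y$ to repeat approximately. A large error would then occur more often than (3.3) allows.

**Theorem 2** *Let $\gamma_k\equiv\gamma$ and $q=\operatorname{rank}A_1$. Then, for every $N\ge1$,*

$$|y_N-y^*|^2\le\frac{16D^2}{\beta\gamma}\,N^{-\frac12-\frac1{8(q+1)}}.$$

**Proof.** Let $\beta=\gamma=D=1$ and $\nu=N^{1/(4q+4)}$. We must show that $|y_N|^2\le16/\sqrt{\nu N}$. If $\nu\le4096$, this follows from (3.4).

Otherwise, apply Proposition 2 with $n=\lfloor\nu\rfloor$ and $H=\lfloor\sqrt N/2\rfloor\ge\sqrt N/4$. Put $K=\{N,\dots,N+H-1\}$. The $n$ translates $K+(t_i-t_1)$ are disjoint. By (3.3), some shift $\tau=t_i-t_1$ satisfies

$$\sum_{k\in K}|y_{k+\tau}|^2\le\frac1{2n}.$$

Since $t_1<N$, Proposition 1 (iii) gives $\sum_{k\in K}|y_{k+\tau}-y_k|^2\le54/n$. By the triangle inequality,

$$\sum_{k\in K}|y_k|^2\le\frac{(\sqrt{54}+\sqrt{1/2})^2}{n}\le\frac{65}n.$$

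Choose $k\in K$ with $|y_k|^2\le65/(nH)$. The Cauchy-Schwarz inequality and the last bound in (3.3) yield

$$|y_N|^2\le|y_k|^2+\sum_{j=N}^{k-1}|y_{j+1}-y_j|\,(|y_j|+|y_{j+1}|)\le\frac1{\sqrt{nN}}\Big(\frac{260}{\sqrt n}+\sqrt{130}\Big).$$

As $n\ge4096$, the right-hand side is at most $15.5/\sqrt{nN}\le16/\sqrt{\nu N}$. □

## 5. Examples of slow convergence

In this section, $\gamma_k\equiv1$, $m\ge2$ and $\bar\alpha=\frac12+\frac3{2m}$. The variables are $x=(\xi,\zeta,\theta,z)\in R^{m-1}\times R^{m-1}\times R\times R$ and $y\in R$. We take $g(y)=y^2/2$ and the $m$ constraints

$$\zeta=0,\qquad z-y=0.$$

Then (2.2) says that $p_k=(\eta_k,-y_k)$ with $\eta_k\in R^{m-1}$, and that

$$\eta_k=\eta_{k-1}-\zeta_k,\qquad z_k=2y_k-y_{k-1}. \tag{5.1}$$

Here $y_0$ is defined by $p_0=(\eta_0,-y_0)$.

### 5.1. A large error near a prescribed iteration

We choose $f$ so that the components of $(\xi,\eta)$ form $m-1$ oscillators with widely separated frequencies. The variable $y$ stays at its optimal value until they come into phase near step $N$.

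**Proposition 3** *Let $n\ge3$ be an integer and $N=n^{2m}$. There are a polyhedral convex function $f\ge f(0)=0$ and a starting point with $y_0=0$ such that the following hold.*

*(i) $|w_k|\le2m$ for all $k$, and $w_k\to0$ geometrically.*

*(ii) $|y_k|^2\ge(51m)^{-2}N^{-\bar\alpha}$ for some $k\in[N/2,N]$.*

**Proof.** Put $\delta=n^{-2}$ and $\kappa=n^{(1-m)/2}$. For $j=1,\dots,m-1$, put

$$\phi_j=\tfrac12n^{1-m-j},\qquad\omega_j=\tan\phi_j,\qquad c_j=(1-\omega_j^2)^{-1/2}.$$

Note that $\omega_j^2\le1/N$. With superscripts denoting components, let

$$S(x)=\sum_jc_j\xi^j-\theta-(m-1)+\delta.$$

Define $f(x)=(m/N)|\theta|$ if $\zeta^j=c_j\omega_j\xi^j$ for all $j$ and $z\ge\kappa S(x)$, and $f(x)=+\infty$ otherwise. Since $S(0)<0$, we have $f(0)=0$, and the origin is a Kuhn-Tucker point.

Introduce the complex numbers $Z^j_k=c_j\xi^j_k+\mathrm i\eta^j_k$. We start from

$$Z_0^j=(1+\mathrm i\omega_j)^N,\qquad\zeta_0^j=c_j\omega_j\xi_0^j,\qquad\theta_0=m,\qquad z_0=y_0=0.$$

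Let $\lambda_k\ge0$ be the multiplier of the inequality $z\ge\kappa S(x)$ in (2.1). It vanishes when the inequality is strict. Eliminating the multipliers of the equations $\zeta^j=c_j\omega_j\xi^j$, and using (5.1) and $1+c_j^2\omega_j^2=c_j^2$, we can write (2.1) as

$$(1+\mathrm i\omega_j)Z_k^j=Z_{k-1}^j-\kappa\lambda_k,\qquad\theta_k=\operatorname{prox}(\theta_{k-1}+\kappa\lambda_k),\qquad\lambda_k=y_k+z_k-z_{k-1}. \tag{5.2}$$

Here $\operatorname{prox}$ is the proximal mapping of $(m/N)|\cdot|$.

(i) We have $|w_k|^2\le|w_0|^2=\sum_j|Z_0^j|^2+m^2\le e(m-1)+m^2\le4m^2$. Since $r_k\to0$, every cluster point of the iterates is a Kuhn-Tucker point. The only optimal solution is $(x,y)=0$. The inequality is strict there, so stationarity forces $\eta=0$. Hence $w_k\to0$, and $\lambda_k=0$ for all large $k$.

From then on, each $Z^j_k$ decays geometrically, $\theta_k$ reaches $0$ in finitely many steps, and $3y_k-3y_{k-1}+y_{k-2}=0$. The characteristic roots of this recursion have modulus $1/\sqrt3$, which proves (i).

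(ii) If all $\lambda_k$ are set to zero, the solution of (5.1)-(5.2) for $0\le k\le N$ is

$$\bar Z_k^j=(1+\mathrm i\omega_j)^{N-k},\qquad\bar\theta_k=m(N-k)/N,\qquad\bar y_k=\bar z_k=0.$$

Let $\bar S_k$ be the corresponding value of $S$. Then $\bar S_N=\delta$. For $0\le d\le N$ we have $(1+\omega_j^2)^{d/2}\le e^{d/(2N)}\le1+d/N$. Hence $\operatorname{Re}\bar Z^j_{N-d}\le\cos(d\phi_j)+d/N$, and

$$\bar S_{N-d}\le\delta-\frac dN-\sum_j\big(1-\cos(d\phi_j)\big).$$

Suppose that $\bar S_{N-d}\ge0$. Then $d\le\delta N$, so $d\phi_{m-1}\le1/2$. Also, $1-\cos(d\phi_j)\le n^{-2}$ for every $j$. Since $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$, the bound $d\phi_j\le3$ implies $d\phi_j\le3/n$. For $j>1$, this in turn gives $d\phi_{j-1}\le3$. By downward induction, $d\phi_1\le3/n$, that is, $d\le6n^{m-1}$.

Thus $\bar S_k<0$ for $k<N-6n^{m-1}$. Since each step has a unique solution, the iterates coincide with the barred ones for these $k$, and $\lambda_k=y_k=0$. As $6n^{m-1}\le N/2$, the maximum $Y=\max_{k\le N}|y_k|$ is attained in $[N/2,N]$.

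By (5.1) and (5.2), $|z_k|\le3Y$ and $\lambda_k\le7Y$ for $k\le N$. At most $7n^{m-1}=7/\kappa^2$ of these multipliers are nonzero. Division by $1+\mathrm i\omega_j$ and the mapping $\operatorname{prox}$ are nonexpansive. Therefore each of the $m$ quantities $|Z_N^j-\bar Z_N^j|$ and $|\theta_N-\bar\theta_N|$ is at most $\kappa\sum_{k\le N}\lambda_k\le49Y/\kappa$. It follows that

$$3Y\ge z_N\ge\kappa S(x_N)\ge\kappa\delta-49mY.$$

So $Y\ge\kappa\delta/(51m)$. Since $\kappa^2\delta^2=n^{-m-3}=N^{-\bar\alpha}$, the proof is complete. □

### 5.2. A single problem

Each problem of Proposition 3 has geometric convergence, so none of them bounds $\alpha_m$. We now join infinitely many of their trajectories in the same space. The joined sequence need not come from a convex function. We repair this with one more variable, which does not enter the constraints.

**Theorem 3** *Let $m\ge2$, and let $\{\varepsilon_k\}$ be positive numbers tending to $0$. There is a problem (1.1) with $m$ equations, $n_1=2m+1$, $n_2=1$, $g(y)=y^2/2$ and a finite Lipschitz continuous convex $f$, which has a Kuhn-Tucker point and the following property. From a suitable starting point, PPMOM with $\gamma_k\equiv1$ satisfies*

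$$|y_k-y^*|^2\ge\varepsilon_k\,k^{-\frac12-\frac3{2m}}\qquad\text{for infinitely many }k.$$

**Proof.** *The sequence.* Put $t_1=0$, $w_0=0$ and $\nu_1=1$. Round $j=1,2,\dots$ defines $w_k$ for $t_j<k\le t_{j+1}$. Write $\rho_j=2^{-11}\nu_j^2$, and suppose inductively that $|w_{t_j}|\le\rho_j$.

Choose $N=n^{2m}$ with $n\ge3$ so large that

$$\varepsilon_k\le2^{-\bar\alpha}\rho_j^2(102m^2)^{-2}\qquad\text{for all }k\ge N/2. \tag{5.3}$$

Scale the example of Proposition 3 by $\rho_j/(2m)$, as in Section 3. This leaves $g$ unchanged and gives a function $\hat f$ with iterates $\hat w_i$ satisfying $|\hat w_i|\le\rho_j$. By geometric convergence, there is $K\ge N$ with $|\hat w_K|\le\rho_j/(64K^2)$. Set

$$t_{j+1}=t_j+1+K,\qquad\nu_{j+1}=\frac{\nu_j}{8K},$$

$$p_{t_j+1}=\hat p_0,\qquad x_{t_j+1}=A_1^T(p_{t_j}-\hat p_0),\qquad w_{t_j+1+i}=\hat w_i\quad(1\le i\le K).$$

Then $|w_{t_{j+1}}|\le\rho_{j+1}$, so the induction continues. Since $\hat y_0=0$, the relations (5.1) hold for every $k\ge1$. By (5.3) and Proposition 3 (ii), each round contains an index $k\ge N/2$ with $|y_k|^2\ge\varepsilon_kk^{-\bar\alpha}$.

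It remains to satisfy (2.1). The subgradient required at $x_k$ is $u_k=x_{k-1}-x_k+A_1^Tp_k$. Throughout round $j$,

$$|x_k|\le2\rho_j,\qquad|u_k|\le4\rho_j. \tag{5.4}$$

Call $t_j+1$ and $t_j+2$ *links*, and put $f_k=0$ for them. Call the other indices of the round *regular*, and put $f_k=\hat f(x_k)$. For a regular index we have $u_k\in\partial\hat f(x_k)$, and hence

$$0\le f_k\le\langle u_k,x_k\rangle. \tag{5.5}$$

*The additional variable.* Put $v_0=1$. In round $j$, let $v_k$ take the values $\nu_j/2$, $\nu_j/4$, $\nu_j/8$ at the first three indices and $\nu_{j+1}$ at the others. Then $v_{t_j}=\nu_j$. The sequence $\{v_k\}$ is nonincreasing, and it is summable because round $j$ contributes at most $\nu_j$. Define

$$s_k=\sum_{i>k}v_i,\qquad\chi_k=\sum_{i\ge k}\tfrac12(v_i+v_{i+1})v_{i+1}.$$

For distinct $k,l\ge1$, put

$$e_{kl}=f_k+\langle u_k,x_l-x_k\rangle-f_l,\qquad d_{kl}=\chi_l-\chi_k-v_k(s_l-s_k).$$

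We claim that $e_{kl}\le d_{kl}$.

Let $I_{kl}=\{i:\min(k,l)\le i<\max(k,l)\}$. Monotonicity of $\{v_k\}$ gives

$$d_{kl}=\sum_{i\in I_{kl}}\Big|v_k-\frac{v_i+v_{i+1}}2\Big|\,v_{i+1}\ge\sum_{i\in I_{kl}}\tfrac12(v_i-v_{i+1})v_{i+1}\ge0.$$

In particular, $d_{kl}\ge\nu_j^2/128=16\rho_j$ whenever $I_{kl}$ contains $t_j$, $t_j+1$ or $t_j+2$. Recalling that all $\rho_j\le1$, we distinguish three cases.

(a) If $k$ and $l$ are regular indices of the same round, then $e_{kl}\le0$ by convexity of $\hat f$.

(b) If $k$ is a link of round $j$, then $e_{kl}\le|u_k|(|x_l|+|x_k|)\le16\rho_j$. The set $I_{kl}$ contains $k-1$ or $k$, so $d_{kl}\ge16\rho_j$.

(c) Otherwise $k$ is regular, and $l$ is not a regular index of the same round. Let $j$ be the round of $\max(k,l)$. By (5.4) and (5.5), $e_{kl}\le|u_k||x_l|\le8\rho_j$. The set $I_{kl}$ contains $t_j$ if $l>k$, and $t_j+2$ if $l<k$. So again $d_{kl}\ge16\rho_j$.

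This proves the claim.

*The function.* Define

$$f(x,s)=\sup_{k\ge1}\{f_k+\chi_k+\langle u_k,x-x_k\rangle+v_k(s-s_k)\}.$$

All coefficients are bounded, so $f$ is finite, convex and Lipschitz continuous on $R^{2m+1}$. By the claim, the $l$th term attains the supremum at $(x_l,s_l)$. Hence $(u_l,v_l)\in\partial f(x_l,s_l)$. Since $v_l=s_{l-1}-s_l$, this is (2.1) for the block $(x,s)$. The sequence $((x_k,s_k),y_k,p_k)$ is therefore the one generated by PPMOM.

Finally, $(x_k,s_k,u_k,v_k)\to0$, so $0\in\partial f(0)$. Thus the origin is a Kuhn-Tucker point and $y^*=0$. □

Theorem 2, together with Theorem 3 for $\varepsilon_k=1/\log(k+1)$, proves (1.2). In particular, $\alpha_4\le7/8$.

The convergence theorems of [12] assume that the problem remains solvable under small linear perturbations of the objective and small changes of $b$. Our example meets this assumption once we add to $f$ the indicator function of a large ball, which does not alter the iterates.

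## 6. Application to multiple set constraints and traffic assignment

The oscillators of Section 5 move almost parallel to the null space of $A_1$. When such motion is excluded, the rate $O(1/k)$ holds.

**Proposition 4** *Let $\gamma_k\equiv\gamma$, and suppose that, for some constant $\Lambda$,*

$$|x_{k+1}-x_k|\le\Lambda|A_1(x_{k+1}-x_k)|\qquad\text{for all }k\ge1. \tag{6.1}$$

*Then $|r_k|\le CD/k$ and $|y_k-y^*|^2\le CD^2/k$, where $C$ depends only on $\beta$, $\gamma$, $\Lambda$ and $\|A_2\|$.*

**Proof.** Let $\beta=\gamma=D=1$, and split $r_k=(r_k',r_k'')$ into its $x$- and $p$-components. Put $\psi(x,p)=f(x)-h(p)-\langle p,A_1x\rangle$ and $\psi_k=\psi(w_k)$. Then $r_k'\in\partial_x\psi(w_k)$ and $r_k''=-\nabla_p\psi(w_k)$. Since $\psi$ is convex-concave and $\psi(0,p_k)\le0\le\psi(x_k,0)$, we have $|\psi_k|\le|r_k|$. Moreover,

$$\psi_k-\langle r_k',r_{k+1}'\rangle\le\psi(x_{k+1},p_k)\le\psi_{k+1}-|r_{k+1}''|^2.$$

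Summing over $k\ge n$ gives

$$\sum_{k>n}|r_k''|^2\le|r_n|+\tfrac12|r_n|^2+\sum_{k>n}|r_k'|^2. \tag{6.2}$$

On the other hand, $A_1r_{k+1}'=(r_k''-r_{k+1}'')-A_2(y_k-y_{k+1})$. By (6.1) and Proposition 1 (ii),

$$|r_{k+1}'|^2\le B(|r_k|^2-|r_{k+1}|^2),\qquad B=\Lambda^2(1+\|A_2\|^2/2).$$

Together with (6.2) and $|r_n|\le1$, this yields

$$n|r_{2n}|^2\le\sum_{k>n}|r_k|^2\le(2B+2)|r_n|.$$

Thus $(2n|r_{2n}|)^2\le(8B+8)\,n|r_n|$. By induction, $n|r_n|\le8B+8$ whenever $n$ is a power of two. Monotonicity gives $|r_k|\le16(B+1)/k$ for all $k$, and $|y_k|^2\le|r_k|$ by (3.2). □

**Theorem 4** *Let $\gamma_k\equiv\gamma$. If $A_1$ has full column rank, or if $f$ is the indicator function of a polyhedron, then $|y_k-y^*|^2=O(1/k)$.*

**Proof.** In the first case, (6.1) is immediate. In the second, let $X$ be the polyhedron. By (2.1), $x_{k+1}$ is the point of $\{x\in X:A_1x=A_1x_{k+1}\}$ nearest to $x_k$. Hoffman's theorem [11] bounds the distance to the solution set of a consistent linear system by a multiple of the violation, with a constant independent of the right-hand side. Since $x_k\in X$ for $k\ge1$, it gives (6.1). □

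In [12, Section 6], the problem of minimizing $g(y)$ over an intersection of closed convex sets is put in the form (1.1) with $A_1=I$. In the traffic assignment problem of [12, Section 7], $y$ is the vector of total arc flows and $f$ is the indicator function of the polyhedron of commodity flows. Theorem 4 applies to both, provided that $g$ is strongly convex and a Kuhn-Tucker point exists.

## 7. Concluding remarks

We have determined $\alpha_m-1/2$ within a factor that is independent of $m$. We have not found the exact value of $\alpha_m$, nor decided whether the rate $O(1/k)$ always holds for $m\le3$. The upper bounds were proved for exact steps. Exact steps satisfy the approximation criteria of [12], so the examples apply to both algorithms proposed there.

The proofs of (3.4) and Theorem 2 use only (3.1), (3.2), the nonnegativity of $\Phi$, and the skew-symmetry and rank of $J$. They therefore also cover the exact proximal method of multipliers [15] for (1.1). In that case one takes $w=(x,y,p)$, $\Phi=f+g$, $q=\operatorname{rank}(A_1,A_2)$ and $D=|w_0-w^*|$.

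The closest earlier work is that of Davis and Yin [5]. For relaxed Peaceman-Rachford splitting with a strongly convex term, they obtained squared errors $o(1/k)$ for the best iterate and $o(k^{-1/2})$ for the last, and asked whether the first rate holds along the whole sequence. Theorem 3 answers the corresponding question for PPMOM in the negative, but does not settle it for their algorithm. Valkonen and Pock [17] exploit partial strong convexity by changing the step lengths of a primal-dual method. Li, Rockafellar and Sun [13] prove linear convergence of semidefinite proximal point algorithms under metric subregularity. We know of no earlier rate for PPMOM whose exponent depends on the number of constraints.

Several of our tools have classical sources. Proposition 2 is a quantitative relative of the almost periodicity of contraction semigroups on their limit sets [4]. The extremal problem in Theorem 1 is a finite-dimensional shift model [16]. Building a convex function from prescribed subgradients follows [14, Theorem 24.8] and is common in performance estimation [6]. The difference between examples that depend on the number of steps and a single slow trajectory has recently been studied for accelerated gradient methods in [18].
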